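# Exact Error Cancellation of Cold-Started Bregman Iteration for Generic Polyhedral Problems and Low-Rank Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract** Yin and Osher observed that Bregman (augmented Lagrangian) iteration for minimizing $J(x)$ subject to $Ax=b$ can reach machine precision even though each subproblem is restarted from zero and stopped early. They called this error cancellation and explained it heuristically. We prove that it occurs when each subproblem receives the same, sufficiently large, number $N$ of cold-started proximal gradient steps. The iterates converge to an exact solution (i) for $\ell_1$ minimization with every feasible $b$, if the columns of $A$ are in general position; (ii) for every polyhedral $J$, every $A$ and almost every $b$ for which a solution exists; and (iii) for low-rank recovery with the nuclear norm, under a restricted isometry condition and with a small weight on the norm. The distances to the solution are summable in (i) and (iii) and decay geometrically in (ii). We assume neither face identification nor strict complementarity of the limit. In (iii) we bound $N$ explicitly, and for Gaussian measurements and small weights the bound is optimal up to a constant.

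**Keywords** Bregman iteration · error cancellation · inexact augmented Lagrangian method · $\ell_1$ minimization · polyhedral function · nuclear norm

## 1 Introduction

This article asks whether a fixed inaccurate solver, which remembers nothing between calls, can be made exact by adding back its residual. The problem is

$$\min_{x\in\mathbb R^n}\{J(x):Ax=b\},\tag{1}$$

where $J$ is closed, proper and convex and $0\ne A\in\mathbb R^{m\times n}$. Let $S(f)$ be the output of a solver applied to

$$\min_x F(x;f):=J(x)+\tfrac12\|Ax-f\|^2.\tag{2}$$

With this solver, Bregman iteration [2, 3] reads

$$x^k=S(b^k),\qquad b^{k+1}=b+(b^k-Ax^k),\qquad b^1=b.\tag{3}$$

Our main solver consists of $N$ proximal gradient (ISTA) steps. Fix $0<\tau<2/\|A\|^2$, put $P=\operatorname{prox}_{\tau J}$ and $G=I-\tau A^\top A$, and define

$$z_i(f)=Gx_{i-1}(f)+\tau A^\top f,\qquad x_i(f)=P(z_i(f)),\qquad S(f)=x_N(f).\tag{4}$$

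The start $x_0(f)$ is *cold*: it is zero or, more generally, a fixed locally Lipschitz function of $f$. The subproblem errors need not tend to zero as $k\to\infty$.

We prove that, for every sufficiently large fixed $N$, the sequence $x^k$ nevertheless converges to a solution of (1) in the following cases.

- $J=\mu\|\cdot\|_1$ with any $\mu>0$, the columns of $A$ are in general position, and $b$ is any feasible right-hand side (Corollary 1). This is a case of Theorem 2, which treats convex $J$ under local injectivity and curvature conditions.
- $J$ is polyhedral, $A$ is arbitrary, the start is piecewise affine, (1) is solvable, and $b$ lies outside a null set (Theorem 3). Solutions need not be unique, and the rate is geometric.
- $J$ is $\mu$ times the nuclear norm, $b=Ax^*$ with $x^*$ of rank $r$, $A$ is a restricted isometry, and $\mu$ is small relative to the nonzero singular values of $x^*$ (Theorem 4). For $x_0=0$ and $\tau\le\|A\|^{-2}$, a budget of order $\tau^{-1}\big(\|x^*\|/(\mu\sqrt r)+\log(2+r/\tau)\big)$ suffices. The first term is necessary for Gaussian measurements (Proposition 1 and Remark 3).

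In the first and third cases we prove $\sum_k\|x^k-x^*\|<\infty$. Theorem 2 adds a geometric rate when the exact iteration has a strictly complementary limit; we do not prove such a rate otherwise. Remarks 1 and 2 show that cancellation can fail if the fixed count is replaced by a fixed tolerance, or if the null set is not excluded.

### 1.1 Background of Error Cancellation

The closest work is that of Yin and Osher [1]. Assuming that the inexact iterates reach and remain on the optimal face of a polyhedral $J$, they bounded the distance to the solution set by the difference of the last two subproblem errors. To explain why this difference decays, they further supposed that consecutive solves use the same linear piece of the shrinkage operator at every inner step. They presented that argument as nonrigorous, and they regarded error forgetting as special to polyhedral functions.

Standard convergence theorems for the inexact augmented Lagrangian method require summable errors [4] or a relative error test [5, 6]. Complexity analyses tie the inner accuracy to the final accuracy [7, 8]. Methods with a fixed number of inner steps, such as [9, 10], carry the previous primal iterate forward. None of these results covers (3)–(4).

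For $N=1$, $x_0=0$ and $J=\mu\|\cdot\|_1$, iteration (3)–(4) is linearized Bregman iteration. It solves (1) when $\tau\mu$ is large [11], and under a restricted isometry condition $\tau\mu\ge10\|x^*\|_\infty$ suffices, with an analogue for matrices [12]. That theory views the method as dual gradient ascent. We use no such interpretation, and we allow $\mu$ to be arbitrarily small.

Local linear convergence of ISTA goes back at least to [13]. Bolte, Pauwels and Vaiter [14] show that derivatives of contractive nonsmooth iterations converge for almost every datum. This does not settle our question, because Bregman iteration can drive $b^k$ toward a datum at which the solution map of (2) has a kink.

We borrow two ideas. One is the change of variables along the optimal face in [1], which we apply to the solver itself. The other is the margin argument of the perceptron convergence proof [15], which controls motion away from the face. A single Lyapunov function combines them.

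### 1.2 Organization

Subsections 2.1–2.3 contain notation, an example and known facts. Subsection 2.4 proves a cancellation criterion for an arbitrary solver, and Subsection 2.5 verifies it for ISTA. Subsection 2.6 treats general polyhedral problems, and Subsection 2.7 treats the nuclear norm and the size of $N$. Section 3 concludes.

## 2 Main Results

### 2.1 Notation

The norm $\|\cdot\|$ is Euclidean (Frobenius for matrix variables), and $\|A\|$ is the induced norm. The solution set of (1) is $X^*$. A *multiplier* is a vector $\lambda$ with $A^\top\lambda\in\partial J(x^*)$ for one, and hence every, $x^*\in X^*$. Given $x^*$, we use the following notation.

- $C=\partial J(x^*)$ and $T=(C-C)^\perp$. For the $\ell_1$ norm, $T$ consists of the vectors supported on the support of $x^*$.
- $h=h_T+h_\perp$ is the decomposition along $T$ and $T^\perp$, and $h^k=x^k-x^*$.
- A multiplier $\lambda$ is *strict, with margin* $\gamma>0$, if $A^\top\lambda+w\in C$ for all $w\in T^\perp$ with $\|w\|\le\gamma$. Thus $\lambda$ is strict exactly when $A^\top\lambda\in\operatorname{ri}C$.

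Put $\omega=1-\tau\|A\|^2/2$. Expanding the square gives

$$\|Gd\|^2\le\|d\|^2-2\tau\omega\|Ad\|^2.\tag{5}$$

The definition of $P$ gives

$$\frac{z_i-x_i}{\tau}=A^\top(f-Ax_i)+e_i\in\partial J(x_i),\qquad e_i:=\frac{G(x_{i-1}-x_i)}{\tau}.\tag{6}$$

### 2.2 A Motivating Example

The face identification assumed in [1] can fail however small the errors are. Take $J=\|\cdot\|_1$, $x_0=0$, $\tau=1/45$ and

$$A=\begin{pmatrix}3&6\\2&-1\end{pmatrix},\qquad b=(3,2),\qquad x^*=(1,0).$$

Write $\varphi=f-(1/5,1/5)$ and $g=8/9$. As long as the inner iterates are positive,

$$Ax_i(f)=\big(\varphi_1,(1-g^i)\varphi_2\big),\qquad i\ge1.$$

The vector $A^{-1}y$ is positive when $0<3y_2<2y_1$.

Let $\varphi^k$ correspond to $b^k$, and put $s_k=2-(1-g^N)\varphi_2^k$. Then $\varphi^1=(2.8,1.8)$ and $s_1>0$. By induction, all inner iterates are positive, $\varphi^{k+1}=(3,\varphi_2^k+s_k)$ and $s_{k+1}=g^Ns_k$. Hence

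$$x^k=x^*+s_1g^{N(k-1)}(-2/5,\,1/5),\qquad k\ge2.$$

For every $N$, the iterates converge to $x^*$ and never have its support. The subproblem errors are $O(g^N)$. They have a nonzero limit, since $\varphi^k\to(3,2/(1-g^N))$ and $x^*$ does not solve the corresponding subproblem.

### 2.3 Related Existing Results

**Assumption 1** *Problem (1) has a solution and a multiplier. Either $J$ is polyhedral or $X^*$ is bounded.*

Under this assumption, (2) has a minimizer $\hat x(f)$ that can be chosen bounded on bounded sets of $f$. This follows from Hoffman's bound in the first case and from level boundedness in the second. The vector $A\hat x(f)$ does not depend on the choice.

**Fact 1** ([3, 4]. Exact iteration) *The map $\Phi(f)=b+f-A\hat x(f)$ is nonexpansive. Its iterates from $b$ converge to $f^*=b+\lambda^*$, where $\lambda^*$ is a multiplier. The minimizers of $F(\cdot\,;f^*)$ form the set $X^*$.*

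**Fact 2** ([16, 17]. ISTA) *The sequence $x_i(f)$ converges to a minimizer of (2). For every minimizer $\hat x$, both $\|x_i-\hat x\|$ and $\|x_i-x_{i-1}\|$ are nonincreasing, and $\omega\sum_i\|x_i-x_{i-1}\|^2\le\|x_0-\hat x\|^2$. If $\tau\|A\|^2\le1$, then for all $y$,*

$$2\tau\big(F(x_i;f)-F(y;f)\big)\le\|x_{i-1}-y\|^2-\|x_i-y\|^2.\tag{7}$$

**Fact 3** (Polyhedral functions; see [18]) *Let $J$ be polyhedral.*

1. *The map $\partial J$ takes finitely many values, all closed sets. Hence each $p$ has a neighborhood such that every $\partial J(x)$ meeting it contains $p$.*
2. *For $x^*\in\operatorname{dom}J$ and small $h$, we have $J(x^*+h)=J(x^*)+J_0(h)$, where $J_0$ is the support function of $C$. Hence $\partial J(x+u)=\partial J(x)$ for $x$ near $x^*$ and small $u\in T$.*
3. *The map $P$ is piecewise affine, and its finitely many linear parts are orthogonal projectors.*

We will use the following consequence.

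**Lemma 1** *Under Assumption 1, $e_N(f)\to0$ uniformly on bounded sets as $N\to\infty$. For each neighborhood $U$ of $f^*$, there is $k_0$ such that (3)–(4) gives $b^{k_0}\in U$ for all large $N$.*

*Proof* Fact 2 gives $\|e_N\|\le\|x_0-\hat x\|/(\tau\sqrt{\omega N})$. By (6) and the monotonicity of $\partial J$,

$$\|A(x_N-\hat x)\|^2\le\langle e_N,x_N-\hat x\rangle\le\|e_N\|\,\|x_0-\hat x\|.$$

So the maps $f\mapsto b+f-Ax_N(f)$ converge to $\Phi$ uniformly on bounded sets. By induction, $b^k\to\Phi^{k-1}(b)$ as $N\to\infty$ for each fixed $k$. Now apply Fact 1. □

### 2.4 A Criterion for Error Cancellation

The next theorem applies to any solver. Its key hypothesis (c) concerns only directions in $T$. In all other directions the solver need only be Lipschitz, with a constant that may be large.

**Theorem 1 (Cancellation criterion)** *Let $x^*\in X^*$, and let $\lambda^\circ$ be a strict multiplier with margin $\gamma$. Let $B$ be the closed ball of radius $R$ about $f^\circ=b+\lambda^\circ$, and write $h(f)=S(f)-x^*$. Let $\alpha,H,L>0$, $\varepsilon\ge0$, $0\le\delta<1$ and $0<\eta\le R/(2\|A\|)$. Suppose that for all $f,f'\in B$:*

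*(a) $\operatorname{dist}\big(A^\top(f-AS(f)),\,\partial J(S(f))\big)\le\varepsilon$;*

*(b) $\|h(f)\|\le H$, $\ \|Ah(f)\|^2\ge\alpha\|h(f)\|^2$, and $\|S(f)-S(f')\|\le L\|f-f'\|$;*

*(c) $\|S(f-Au)-S(f)+u\|\le\delta\|u\|$ whenever $u\in T$, $\|u\|\le\eta$, $\|h(f)\|\le\eta$ and $f-Au\in B$.*

*Define*

$$M=\max\left\{\frac{1+L\|A\|}{2\gamma},\ \frac{1+L\|A\|}{\alpha\eta},\ \frac{16H}{R^2}\right\},\qquad W_k=\|h^k\|+M\|b^k-f^\circ\|^2.$$

*If $4\varepsilon M\le1-\delta$ and $\|b^{k_0}-f^\circ\|\le R/4$, then for all $k\ge k_0$,*

$$W_{k+1}\le W_k-\tfrac{1-\delta}{2}\|h^k\|.\tag{8}$$

*In particular, $\sum_{k\ge k_0}\|h^k\|\le MR^2/(4(1-\delta))$. Whenever $k\ge k_0$ and $\|h^k\|\le\eta$, we also have*

$$\|h^{k+1}\|\le\delta\|h^k\|+(1+L\|A\|)\|h^k_\perp\|.\tag{9}$$

*Proof* Put $V_k=\|b^k-f^\circ\|^2$. We have $W_{k_0}\le H+MR^2/16\le MR^2/8$. It suffices to prove (8) and (9) under the induction hypothesis $W_k\le MR^2/8$, which gives $\|b^k-f^\circ\|<R/2$.

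By (a), $A^\top(b^k-Ax^k)+e\in\partial J(x^k)$ for some $e$ with $\|e\|\le\varepsilon$. Also $A^\top\lambda^\circ+\gamma h_\perp^k/\|h^k_\perp\|\in\partial J(x^*)$, where the last term is omitted if $h^k_\perp=0$. Since $b^k-Ax^k-\lambda^\circ=b^{k+1}-f^\circ$, monotonicity yields

$$\langle b^{k+1}-f^\circ,Ah^k\rangle\ge\gamma\|h_\perp^k\|-\varepsilon\|h^k\|.$$

Expanding $V_k$ with $b^k=b^{k+1}+Ah^k$, we obtain

$$V_{k+1}+\|Ah^k\|^2+2\gamma\|h^k_\perp\|\le V_k+2\varepsilon\|h^k\|.\tag{10}$$

Thus $MV_{k+1}\le W_k$, and so $b^{k+1}\in B$.

Suppose first that $\|h^k\|\le\eta$. Put $u=h_T^k$, so that $b^k-Au\in B$. Then

$$h^{k+1}=\big[S(b^{k+1})-S(b^k-Au)\big]+\big[S(b^k-Au)-S(b^k)+u\big]+h^k_\perp.$$

The arguments in the first bracket differ by $Ah_\perp^k$. Hence (b) and (c) give (9).

If instead $\|h^k\|>\eta$, then (b) gives

$$\|h^{k+1}\|\le(1+L\|A\|)\|h^k\|\le\frac{1+L\|A\|}{\alpha\eta}\|Ah^k\|^2.$$

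In both cases,

$$\|h^{k+1}\|\le\delta\|h^k\|+M\big(\|Ah^k\|^2+2\gamma\|h_\perp^k\|\big).$$

Adding $M$ times (10) and using $2\varepsilon M\le(1-\delta)/2$ proves (8). □

The strict multiplier is only a reference point. The iterates $b^k$ need not converge to $f^\circ$.

### 2.5 Error Cancellation for Cold-Started ISTA

We obtain the hypotheses of Theorem 1 from two inequalities. The first is injectivity on a set $Z$, with $0<\alpha\le\|A\|^2$:

$$\|A(P(z)-P(z'))\|^2\ge\alpha\|P(z)-P(z')\|^2\qquad(z,z'\in Z).\tag{11}$$

The second bounds the curvature of $J$ in the direction $u$:

$$\|P(z-u)-P(z)+u\|\le\tau\chi\|u\|.\tag{12}$$

Put $\rho=1-\tau\omega\alpha$, and note that $\tau\omega\alpha\le1/2$.

**Lemma 2** *Assume (11), and suppose that $z_i(f)\in Z$ for all $f\in B$ and $i\ge i_0\ge1$. Let $\ell_i=\ell_0+i\tau\|A\|$, where $\ell_0$ is a Lipschitz constant of $x_0$ on $B$.*

1. *For $N\ge i_0$, the map $x_N$ is Lipschitz on $B$ with constant $\rho^{N-i_0}\ell_{i_0}+\|A\|/(\omega\alpha)$.*
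2. *Let $f,f-Au\in B$ and $i_0\le i_1\le N$. Suppose that for $i_1\le i\le N$ we have $z_i(f)-u\in Z$, and that (12) holds at $z=z_i(f)$. Then*

$$\|x_N(f-Au)-x_N(f)+u\|\le\Big(\rho^{N-i_1}(1+\ell_{i_1}\|A\|)+\frac{2\chi}{\omega\alpha}\Big)\|u\|.$$

*Proof* Since $G$ and $P$ are nonexpansive, $z_i$ is $\ell_i$-Lipschitz. By (5) and (11), $G\circ P$ is $\rho$-Lipschitz on $Z$. Summing a geometric series in (4) proves part 1.

For part 2, write $z_i=z_i(f)$, $z_i'=z_i(f-Au)$ and $d_i=z_i'-z_i+u$. Then

$$d_{i+1}=G\big[P(z_i')-P(z_i-u)\big]+G\big[P(z_i-u)-P(z_i)+u\big].$$

So $\|d_{i+1}\|\le\rho\|d_i\|+\tau\chi\|u\|$ for $i_1\le i<N$, while $\|d_{i_1}\|\le(1+\ell_{i_1}\|A\|)\|u\|$. The quantity to be bounded is at most $\|d_N\|+\tau\chi\|u\|$, and $\tau\le1/(\omega\alpha)$. □

The two runs in this proof may use different pieces of $P$ at any step. This removes the synchronization required in [1].

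Fix $x^*\in X^*$, take $\lambda^*$ from Fact 1, and put $p^*=A^\top\lambda^*$ and $z^*=x^*+\tau p^*$.

**Assumption 2** *For some $a>0$, inequality (11) holds on $Z=\{z:\|z-z^*\|\le2a\}$. For some $0\le\chi<\omega\alpha/2$, inequality (12) holds whenever $\|z-z^*\|\le a$, $u\in T$ and $\|u\|\le a$.*

**Theorem 2 (Error cancellation)** *Under Assumptions 1 and 2, $X^*=\{x^*\}$. There are $N_0$ and $c$ such that, for each $N\ge N_0$, iteration (3)–(4) satisfies $\sum_k\|x^k-x^*\|<\infty$ and, for all large $k$,*

$$\|h^{k+1}\|\le\Big(c\rho^N+\frac{2\chi}{\omega\alpha}\Big)\|h^k\|+c\|h^k_\perp\|.\tag{13}$$

*If $\lambda^*$ is strict, then $x^k\to x^*$ geometrically.*

*Proof* *Step 1: uniqueness and strict multipliers.* Every $x\in X^*$ satisfies $x=P(x+\tau p^*)$. By (11), $x^*$ is isolated in the convex set $X^*$, so $X^*=\{x^*\}$.

Suppose that the range of $A^\top$ misses $\operatorname{ri}C$. Separation gives $h\ne0$ with $Ah=0$ and $\langle q-p^*,h\rangle\le0$ for all $q\in C$. The element of least norm in $C-p^*-h$ is then $-h$. Put

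$$y_s=\operatorname{prox}_{sJ}\big(x^*+s(p^*+h)\big).$$

The Yosida approximations of $\partial J-p^*-h$ at $x^*$ converge to that element [16]. In other words, $(y_s-x^*)/s\to h$ as $s\downarrow0$. Consequently,

$$p_s:=p^*+h-(y_s-x^*)/s\in\partial J(y_s),\qquad p_s\to p^*.$$

Apply (11) to $y_s+\tau p_s$ and $z^*$, divide by $s^2$, and let $s\downarrow0$. This gives $\|Ah\|^2\ge\alpha\|h\|^2$, a contradiction. So a strict multiplier exists. Its convex combinations with $\lambda^*$ give strict multipliers arbitrarily close to $\lambda^*$.

*Step 2: localization.* Facts 1 and 2 give $z_i(f^*)\to z^*$. By continuity, there are $i_0$ and $R>0$ such that $2R\tau\|A\|\le(1-\rho)a$ and

$$\|z_{i_0}(f)-z^*\|\le a\qquad\text{whenever }\|f-f^*\|\le2R.$$

Since

$$z_{i+1}(f)-z^*=G\big(P(z_i(f))-P(z^*)\big)+\tau A^\top(f-f^*),$$

the same bound holds for all $i\ge i_0$. Choose a strict multiplier $\lambda^\circ$ with $\|\lambda^\circ-\lambda^*\|\le R/8$, and let $B$ be as in Theorem 1.

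*Step 3: the criterion.* Put

$$H=a,\qquad \eta=\min\{a,R/(2\|A\|)\},\qquad L=1+\|A\|/(\omega\alpha).$$

By (11) and Lemma 2, conditions (b) and (c) hold for large $N$, with

$$\delta=\rho^{N-i_0}(1+\ell_{i_0}\|A\|)+\frac{2\chi}{\omega\alpha}\le\bar\delta:=\frac12+\frac{\chi}{\omega\alpha}<1.$$

The constant $M$ does not depend on $N$. By (6) and Lemma 1, for all large $N$, condition (a) holds with $4\varepsilon M\le1-\bar\delta$, and $\|b^{k_0}-f^*\|\le R/8$ for a suitable $k_0$. Theorem 1 gives summability and (13).

*Step 4: the strict case.* Let $\lambda^*$ have margin $\gamma^*$. Before Step 2, decrease $a$ so that

$$\bar\delta+(1+L\|A\|)\frac{a}{\tau\gamma^*}<1.$$

This is possible because $\bar\delta$ and $L$ do not depend on $a$. As $I-P$ is nonexpansive, the subgradient (6) at $x^k$ lies within $a/\tau$ of $p^*$ for $k\ge k_0$. Monotonicity then gives $\gamma^*\|h_\perp^k\|\le(a/\tau)\|h^k\|$. Inserting this in (9) proves geometric convergence. □

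The columns of $A$ are in *general position* if any $m+1$ or fewer of them, taken with arbitrary signs, are affinely independent. Almost every matrix has this property.

**Corollary 1** *Let $J$ be polyhedral, let (1) be solvable, and let $A$ be one-to-one on the face $\{x:p^*\in\partial J(x)\}$. Then Theorem 2 applies with $\chi=0$. In particular, it applies to $J=\mu\|\cdot\|_1$ for every $\mu>0$ and every feasible $b$, if the columns of $A$ are in general position.*

*Proof* By Fact 3(1), $P(z)$ lies in this face for $z$ near $z^*$. The face is convex, so $A$ is injective on its direction space, which gives (11). Fact 3(2) gives (12) with $\chi=0$.

For the $\ell_1$ norm we argue as in [19]. The face consists of vectors supported on those columns $a_j$ with $|a_j^\top\lambda^*|=\mu$. After sign changes, these columns lie in a hyperplane that misses the origin, so any linear dependence among them is an affine dependence. A minimal dependent subfamily would have at most $m+1$ members, contrary to general position. □

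For the $\ell_1$ norm, (13) shows that each late iterate with the correct support is followed by an error reduction of order $\rho^N$. This is the geometric cancellation on the optimal face described in [1].

*Remark 1* A fixed tolerance cannot in general replace the fixed count. Take $J=|\cdot|$, $A=1$, $b=2$, $\tau=1/2$ and $x_0=0$, and stop at the first $i\ge1$ with $|e_i|\le\varepsilon$. For $f>1$ we have $x_i=(1-2^{-i})(f-1)$ and $|e_i|=2^{-i}(f-1)$. For any integer $l\ge1$, choose

$$\frac4{2^{l+1}-1}<\varepsilon<\frac2{2^l-1}.$$

The data $b^k$ stay in $[2,3+\varepsilon]$, so some inner count $j$ occurs infinitely often. If $x^k\to2$, then $b^k-1\to2/(1-2^{-j})$ along those iterations. Passing the test at step $j$ forces $j>l$, while failing it at step $j-1$ forces $j\le l$. So $x^k$ does not converge to the solution.

### 2.6 Polyhedral Problems without Injectivity

When solutions are not unique, ISTA is not a contraction, and its limit depends on its whole trajectory. Cancellation still occurs for almost all data.

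**Theorem 3 (Generic polyhedral problems)** *Fix a polyhedral $J$, a matrix $A$, a step $\tau$, and a continuous piecewise affine start $x_0(\cdot)$, such as $x_0=0$. For almost every $b$ for which (1) is solvable, and every $\delta\in(0,1)$, there is $N_0$ with the following property. For each $N\ge N_0$, iteration (3)–(4) converges to some $x^\infty\in X^*$, and $\|x^k-x^\infty\|=O(\delta^k)$.*

*Proof* *Step 1: reduction.* The optimal value of (1) is a polyhedral function of $b$. Up to a null set, its domain is a finite union of open sets on which it is affine. Fix one such set $\Omega$, with gradient $\lambda$. This is the unique multiplier for every $b\in\Omega$.

Subtracting $\langle A^\top\lambda,\cdot\rangle$ from $J$ and $\lambda$ from the data $f$ and $b^k$, with the start translated accordingly, changes none of the primal iterates. So we may assume $\lambda=0$, and Lemma 1 holds with $f^*=b$. For $f\in\Omega$, the limit $x_\infty(f)=\lim_i x_i(f)$ minimizes $J$ and satisfies $Ax_\infty(f)=f$.

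Partition $\operatorname{dom}J$ into finitely many cells according to the value of $\partial J$. Consider a cell $\Gamma$ with subdifferential $C$ and $T=(C-C)^\perp$. Monotonicity gives $\Gamma-\Gamma\subset T$. Let

$$E=\{f\in\Omega:x_\infty(f)\in\Gamma\}.$$

If $AT\ne\mathbb R^m$, then $E\subset A\Gamma$ is null. It therefore suffices to treat almost every $b\in E$ when $AT=\mathbb R^m$.

Choose $x_\Gamma\in\Gamma$ and a linear map $D:\mathbb R^m\to T$ with $AD=I$. Let $\Pi$ be the orthogonal projector onto $(T\cap\ker A)^\perp$. Define the piecewise affine maps

$$g_i(f)=\Pi\big(x_i(f)-x_\Gamma-D(f-Ax_\Gamma)\big).$$

They satisfy $Ag_i(f)=Ax_i(f)-f$. They converge pointwise to a map $g$ that vanishes on $E$.

*Step 2: a recursion independent of $f$.* Fix $f_0\in E$ and put $x^*=x_\infty(f_0)$. Since $0\in C$, we have $C\subset T^\perp$. Let $P_0=\operatorname{prox}_{\tau J_0}=I-\operatorname{Proj}_{\tau C}$. This map fixes $0$ and commutes with translations in $T$. By Fact 3(2), $P(x^*+w)=x^*+P_0(w)$ for small $w$.

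Put $y_i=x_i(f)-x^*-D(f-f_0)$. Then

$$\Pi y_i=g_i(f),\qquad z_{i+1}(f)=x^*+D(f-f_0)+Gy_i.$$

If $y_i$ and $f-f_0$ are small, it follows that $y_{i+1}=P_0(Gy_i)$ and $\|y_{i+1}\|\le\|y_i\|$. Both $G$ and $P_0$ commute with $\Pi$. Hence there are an index $i_0$ and an open ball $U$ about $f_0$ such that

$$g_{i+1}(f)=P_0(Gg_i(f))\qquad(f\in U,\ i\ge i_0).\tag{14}$$

On every subset of $U$, the Lipschitz constant of $g_i$ is therefore nonincreasing for $i\ge i_0$.

*Step 3: the derivatives tend to zero.* For almost every $f\in U$, each $g_i$ is affine on some neighborhood of $f$. At such a point, (14) and Fact 3(3) give $g_{i+1}'(f)=Q_iGg_i'(f)$, with $Q_i$ from a finite family of orthogonal projectors.

Each of these projectors, and also $G$, strictly shortens every vector that it does not fix. Successive applications of finitely many such matrices to a vector produce a convergent sequence [20]. To see this, let $w$ be a cluster point; all terms have norm at least $\|w\|$. In a small ball about $w$, a matrix that moves $w$ would reduce the norm below $\|w\|$. So once the sequence enters that ball, only matrices fixing $w$ are applied, and these do not increase the distance to $w$.

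Thus $g_i'$ converges boundedly almost everywhere on $U$. By dominated convergence, its limit is the weak derivative of the Lipschitz map $g$. That derivative vanishes almost everywhere on the zero set of $g$. Countably many of the balls $U$ cover $E$. Hence almost every $b\in E$ lies in such a ball, has each $g_i$ affine near it, and satisfies $g_i'(b)\to0$.

*Step 4: contraction and exactness.* Fix such a $b$. For some $i_1\ge i_0$, the map $g_{i_1}$ is $(\delta/\|A\|)$-Lipschitz on a closed ball $U'\subset U$ about $b$. By (14), so is every $g_N$ with $N\ge i_1$.

Iteration (3) reads $b^{k+1}=b-Ag_N(b^k)$. Since $g_N(b)\to0$, this is a $\delta$-contraction of $U'$ into itself for large $N$. By Lemma 1, the iterates enter $U'$. Hence $b^k\to b^\infty$ and $x^k\to x^\infty=x_N(b^\infty)$, both at rate $O(\delta^k)$, and $Ax^\infty=b$.

Finally, $\|b^\infty-b\|\le\|Ag_N(b)\|/(1-\delta)$. So the subgradient

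$$A^\top(b^\infty-b)+e_N(b^\infty)\in\partial J(x^\infty)$$

tends to zero as $N\to\infty$. By Fact 3(1), $0\in\partial J(x^\infty)$ for all large $N$, and therefore $x^\infty\in X^*$. □

*Remark 2* The null set cannot be removed from Theorem 3. Let $J$ be the indicator function of $\{\xi\in\mathbb R^3:\xi_1+\xi_2\le\xi_3\}$. Take $A\xi=(\xi_1,\xi_2)$, $b=0$, $\tau=1/2$, and the affine start $x_0(f)=(f_1-1,\,f_2,\,6f_2-f_1)$. Up to the first active projection,

$$z_i=(f_1-2^{-i},\,f_2,\,6f_2-f_1),$$

and the constraint is violated exactly when $2f_1-5f_2>2^{-i}$. With $\theta=2^{-N}$, we find $b^2=(\theta,0)$, $b^3=(4\theta/3,\theta/3)$ and $b^4=b^2$. For every $N$, the iterates $x^k$, $k\ge2$, alternate between the infeasible points $\mp\frac\theta3(1,1,2)$.

### 2.7 The Nuclear Norm and the Size of the Budget

Now let $x$ be a matrix and $J=\mu\|\cdot\|_*$. The results also cover $J=\mu\|\cdot\|_1$ on vectors, with rank and singular values referring to $\operatorname{diag}(x)$. We write $\|\cdot\|_{\rm op}$ for the largest singular value, and $\operatorname{sgn}x=UV^\top$ for a compact singular value decomposition $x=U\Sigma V^\top$.

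Let $x^*=U_*\Sigma_*V_*^\top$ have rank $r\ge1$ and smallest nonzero singular value $\sigma$. Then

$$C=\{\mu(\operatorname{sgn}x^*+w):w\in T^\perp,\ \|w\|_{\rm op}\le1\}.$$

In the matrix case, $T$ consists of the matrices $U_*Y_1+Y_2V_*^\top$. We use the restricted isometry condition

$$\tfrac12\|x\|\le\|Ax\|\le2\|x\|\qquad\text{whenever }\operatorname{rank}x\le4000r.\tag{15}$$

The numerical constants are not optimized.

**Theorem 4 (Explicit budget)** *Assume (15), $b=Ax^*$, $0<\mu\le\sigma/3200$, $\tau\|A\|^2\le1$ and $x_0=0$. Put $\kappa=\|x^*\|/(\mu\sqrt r)$. There is an absolute constant $c$ such that, for every*

$$N\ge\frac c\tau\Big(\kappa+\log\big(2+\tfrac r\tau\big)\Big),\tag{16}$$

*iteration (3)–(4) satisfies $\sum_{k\ge1}\|x^k-x^*\|\le c\sqrt r\,\|x^*\|/\tau^2$.*

We first bound the curvature.

**Lemma 3** *Let $\tau\mu\le s\le\sigma/4$ and $u\in T$. If $z$ and $z-u$ are within $s$ of $x^*$ in $\|\cdot\|_{\rm op}$, then $\|P(z-u)-P(z)+u\|\le10s\|u\|/\sigma$.*

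*Proof* For vectors the left side is zero. For matrices, $Y=I-P$ clips singular values at $\tau\mu$. It is nonexpansive and commutes with orthogonal transformations on either side. By integration along the segment, it suffices to prove

$$\limsup_{t\to0}\frac{\|Y(z+tu)-Y(z)\|}{|t|}\le\frac{10s}\sigma\|u\|\qquad\text{whenever }\|z-x^*\|_{\rm op}\le s.$$

Use singular bases of $z$, so that $z=\operatorname{diag}(\Sigma,z')$. Here $\Sigma$ is $r\times r$ with diagonal entries at least $3\sigma/4$, and $\|z'\|_{\rm op}\le s$. Split $u$ into corresponding blocks $u_{11},u_{12},u_{21},u_{22}$. Put

$$X_1=u_{21}\Sigma^{-1},\qquad X_2=\Sigma^{-1}u_{12},\qquad K_{ij}=\frac{(u_{11})_{ij}-(u_{11})_{ji}}{\Sigma_{ii}+\Sigma_{jj}}.$$

Then $\Delta=u_{11}-K\Sigma$ is symmetric. The skew-symmetric matrices

$$\Omega_1=\begin{pmatrix}K&-X_1^\top\\X_1&0\end{pmatrix},\qquad\Omega_2=\begin{pmatrix}0&X_2\\-X_2^\top&0\end{pmatrix}$$

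have Frobenius norms at most $2\|u\|/\sigma$.

Consider the curve $\zeta(t)=e^{t\Omega_1}\operatorname{diag}(\Sigma+t\Delta,z')e^{t\Omega_2}$. For small $t$, the eigenvalues of $\Sigma+t\Delta$ exceed $\tau\mu$, so $Y(\zeta(t))=e^{t\Omega_1}Y(z)e^{t\Omega_2}$. The derivative of this expression at $0$ has norm at most $4s\|u\|/\sigma$. Moreover,

$$u-\dot\zeta(0)=\begin{pmatrix}0&X_1^\top z'\\z'X_2^\top&u_{22}\end{pmatrix},$$

and the off-diagonal part has norm at most $4s\|u\|/(3\sigma)$.

In these bases, the rows of $x^*$ after the first $r$ form a matrix of operator norm at most $2s$. The corresponding rows of $U_*=x^*V_*\Sigma_*^{-1}$ therefore have operator norm at most $2s/\sigma$, and the same holds for $V_*$. Writing $u=U_*Y_1+Y_2V_*^\top$ with $\|Y_1\|,\|Y_2\|\le\|u\|$ gives $\|u_{22}\|\le4s\|u\|/\sigma$. Since $Y$ is nonexpansive, adding the three bounds proves the claim. □

*Proof of Theorem 4* Put $\nu=\mu\sqrt r$. We have $\kappa\ge3200$, $\tau\le4$ and $\omega\ge1/2$. All implied constants below are absolute.

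*Step 1: a strict multiplier.* We use the block decomposition of [21, 22]. Given any $h$, split $h_\perp$ into pieces $h_1,h_2,\dots$, each containing $100r$ singular values in decreasing order, except possibly the last. Then $\sum_{j\ge2}\|h_j\|\le\|h_\perp\|_*/(10\sqrt r)$. By (15), $\|h_T+h_1\|\le2\|Ah\|+4\sum_{j\ge2}\|h_j\|$. Hence

$$\langle\mu\operatorname{sgn}x^*,h\rangle\le\nu\|h\|\le2\nu\|Ah\|+\tfrac\mu2\|h_\perp\|_*.\tag{17}$$

The right side is the support function of the compact convex set

$$\{A^\top\lambda-\mu w:\ \|\lambda\|\le2\nu,\ w\in T^\perp,\ \|w\|_{\rm op}\le\tfrac12\}.$$

This set therefore contains $\mu\operatorname{sgn}x^*$. So $x^*\in X^*$, and there is a strict multiplier $\lambda^\circ$ with $\|\lambda^\circ\|\le2\nu$ and margin $\gamma=\mu/2$. Take $R=8\nu$ in Theorem 1. Then $\|b^1-f^\circ\|\le R/4$.

*Step 2: rough solutions have low rank.* Let $f\in B$, and suppose that $p=A^\top(f-Ax)+e\in\partial J(x)$ with $\|e\|\le\nu/2$. We claim that

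$$\|x-x^*\|\le50\nu,\qquad\operatorname{rank}x<1700r.\tag{18}$$

(A related sparsity estimate is used in [23].) Put $h=x-x^*$. Compare $p$ with $A^\top\lambda^\circ+\frac\mu2\operatorname{sgn}h_\perp\in C$. Monotonicity and (17) give

$$\langle f-f^\circ-Ah,Ah\rangle+\langle e,h\rangle\ge\tfrac\mu2\|h_\perp\|_*\ge\nu\|h\|-2\nu\|Ah\|.$$

Thus $\|Ah\|^2+\frac\nu2\|h\|\le10\nu\|Ah\|$. It follows that $\|Ah\|\le10\nu$, $\|h\|\le50\nu$ and $\|f-Ax\|\le20\nu$.

Suppose that $\operatorname{rank}x\ge q:=1700r$. Let $y$ be the sum of the outer products of the $q$ leading pairs of singular vectors of $x$. By (15), $\mu q=\langle p,y\rangle\le40.5\,\nu\sqrt q$. This gives $q<1641r$, a contradiction, and proves (18).

*Step 3: inner accuracy.* Let $f\in B$. By (18), $\hat x=\hat x(f)$ satisfies $\|\hat x\|\le2\|x^*\|=2\kappa\nu$. Use (7) first with $y=x_{i-1}$ and then with $y=\hat x$. Together with Fact 2, this gives

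$$j\|x_{2j}-x_{2j-1}\|^2\le2\tau\big(F(x_j;f)-F(\hat x;f)\big)\le\|\hat x\|^2/j.$$

Hence $\|e_i\|\le\nu/2$ for all $i\ge i_0:=2\lceil4\kappa/\tau\rceil$, and these $x_i$ satisfy (18).

Inequality (11) holds with $\alpha=1/4$ on $Z=\{z:\operatorname{rank}P(z)\le2000r\}$, so $\rho\le1-\tau/8$. By (5) and (15), for $i\ge i_0$ and $N>i_0$,

$$\|x_i-\hat x\|\le100\nu\rho^{\,i-i_0},\qquad\|e_N\|\le\varepsilon:=200\nu\rho^{N-1-i_0}/\tau.\tag{19}$$

This proves (a). By (15), (18) and Lemma 2, condition (b) holds with $H=50\nu$ and $L\|A\|=i_0+8/\tau$.

*Step 4: directions in $T$.* Take $\eta=\tau\mu$, so that $\|A\|\eta\le2\mu\le R/2$. Let $i_1\ge i_0$ be the first index with $100\nu\rho^{\,i_1-i_0}\le\eta$, and let $N>i_1$.

Suppose that $\|x_N-x^*\|\le\eta$, $u\in T$ and $\|u\|\le\eta$. By (19), $\|x_i-x^*\|\le3\eta$ for $i_1\le i\le N$. Since $\|z_i-x_i\|_{\rm op}\le\eta$, Lemma 3 applies at $z_i$ with $s=5\eta$. It gives (12) with $\chi=50\mu/\sigma\le1/64$.

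Since $\operatorname{rank}u\le2r$, at most $1702r$ singular values of $z_i-u$ exceed $\tau\mu$. So $z_i-u\in Z$. Lemma 2 now gives (c) with $\delta=1/2$, provided that

$$\rho^{N-i_1}(1+i_1)\le1/4.\tag{20}$$

*Step 5: the budget.* These constants give $M=O(\kappa/(\tau^2\mu))$, and hence

$$\varepsilon M=O\big(\kappa\sqrt r\,\tau^{-3}\rho^{N-1-i_0}\big),\qquad i_1=O\big(\tau^{-1}(\kappa+\log(2+r/\tau))\big).$$

Since $\rho\le e^{-\tau/8}$, condition (16) with $c$ large enough implies $N>i_1$, (20) and $\varepsilon M\le1/8$. Theorem 1 applies with $k_0=1$. It bounds the sum by $MR^2/2=O(\sqrt r\,\|x^*\|/\tau^2)$. □

The following lower bound applies to every rule for choosing the data $b^k$, not only to (3).

**Proposition 1 (Necessary budget)** *Let $J$ be a norm, $\tau\|A\|^2\le1$ and $x_0=0$. Let $y$ be the orthogonal projection of $x^*$ onto the range of $A^\top$. If $x^*$ is a limit of outputs $x_N(f)$ with $N$ fixed, then*

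$$2\tau N J(y)\ge\|x^*\|^2-2\|y\|^2.$$

*Proof* Let $y_N$ be the projection of $x_N=x_N(f)$ onto the range of $A^\top$. Sum (7) over $i\le N$ with comparison point $y_N$, using that $F(x_i;f)$ is nonincreasing. Because $Ay_N=Ax_N$, the quadratic terms in $F$ cancel, leaving

$$2\tau N\big(J(x_N)-J(y_N)\big)\le\|y_N\|^2-\|x_N-y_N\|^2=2\|y_N\|^2-\|x_N\|^2.$$

Use $J(x_N)\ge0$ and pass to the limit. □

*Remark 3* Let $x^*$ be a fixed $d\times d$ matrix of rank $r$. Let $A$ have independent $\mathcal N(0,1/m)$ entries, where $m=c_1rd\le d^2/8$ and $c_1$ is a large absolute constant. With high probability, (15) holds [24], and the random projection $y$ satisfies $\|y\|^2\le2m\|x^*\|^2/d^2$. Then $J(y)\le\mu\sqrt d\,\|y\|\le\mu\sqrt{2c_1r}\,\|x^*\|$, so Proposition 1 requires

$$N\ge\frac{\kappa}{4\sqrt{2c_1}\,\tau}.$$

Thus (16) is optimal up to an absolute constant whenever $\kappa\ge\log(2+r/\tau)$, and in particular for all sufficiently small $\mu$.

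## 3 Conclusions

Under the conditions above, adding back the residual turns a fixed number of cold-started proximal gradient steps into an exactly convergent method. Along $T$, the solver nearly reproduces a shift of its input, so most of that part of the error disappears in the next call. Errors transverse to $T$ move the data toward a strict multiplier, which limits their total size. Neither mechanism needs the iterates to identify a face, and both tolerate a small amount of curvature.

Two questions remain open: whether the convergence in Corollary 1 is always geometric, and whether the restriction on $\mu$ in Theorem 4 can be removed for the nuclear norm.

## References

1. W. Yin and S. Osher. Error forgetting of Bregman iteration. *J. Sci. Comput.*, 54, 2013.
2. S. Osher, M. Burger, D. Goldfarb, J. Xu, and W. Yin. An iterative regularization method for total variation-based image restoration. *Multiscale Model. Simul.*, 4, 2005.
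3. W. Yin, S. Osher, D. Goldfarb, and J. Darbon. Bregman iterative algorithms for $\ell_1$-minimization with applications to compressed sensing. *SIAM J. Imaging Sci.*, 1, 2008.
4. R. T. Rockafellar. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. *Math. Oper. Res.*, 1, 1976.
5. J. Eckstein and P. J. S. Silva. A practical relative error criterion for augmented Lagrangians. *Math. Program.*, 141, 2013.
6. J. Eckstein and C. Yu. Two innovations in inexact augmented Lagrangian methods for convex optimization. arXiv:2503.11809, 2025.
7. G. Lan and R. D. C. Monteiro. Iteration-complexity of first-order augmented Lagrangian methods for convex programming. *Math. Program.*, 155, 2016.
8. M. X. Burns and J. Liang. Improved analysis of restarted accelerated gradient and augmented Lagrangian methods via inexact proximal point frameworks. arXiv:2602.17878, 2026.
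9. X. Zhang, M. Burger, and S. Osher. A unified primal-dual algorithm framework based on Bregman iteration. *J. Sci. Comput.*, 46, 2011.
10. Y. Liu, Y. Xu, and W. Yin. Acceleration of primal-dual methods by preconditioning and simple subproblem procedures. *J. Sci. Comput.*, 86, 2021.
11. W. Yin. Analysis and generalizations of the linearized Bregman method. *SIAM J. Imaging Sci.*, 3, 2010.
12. M.-J. Lai and W. Yin. Augmented $\ell_1$ and nuclear-norm models with a globally linearly convergent algorithm. *SIAM J. Imaging Sci.*, 6, 2013.
13. E. T. Hale, W. Yin, and Y. Zhang. Fixed-point continuation for $\ell_1$-minimization: methodology and convergence. *SIAM J. Optim.*, 19, 2008.
14. J. Bolte, E. Pauwels, and S. Vaiter. Automatic differentiation of nonsmooth iterative algorithms. arXiv:2206.00457, 2022.
15. A. B. J. Novikoff. On convergence proofs on perceptrons. *Proc. Symposium on the Mathematical Theory of Automata*, 1962.
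16. H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.
17. A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2, 2009.
18. R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis*. Springer, 1998.
19. R. J. Tibshirani. The lasso problem and uniqueness. *Electron. J. Stat.*, 7, 2013.
20. L. Elsner, I. Koltracht, and M. Neumann. On the convergence of asynchronous paracontractions with application to tomographic reconstruction from incomplete data. *Linear Algebra Appl.*, 130, 1990.
21. E. J. Candès, J. Romberg, and T. Tao. Stable signal recovery from incomplete and inaccurate measurements. *Comm. Pure Appl. Math.*, 59, 2006.
22. B. Recht, M. Fazel, and P. A. Parrilo. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. *SIAM Rev.*, 52, 2010.
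23. L. Xiao and T. Zhang. A proximal-gradient homotopy method for the sparse least-squares problem. *SIAM J. Optim.*, 23, 2013.
24. E. J. Candès and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inform. Theory*, 57, 2011.
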